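# An Average Analysis of Backtracking to the First Solution on Random Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Li estimated, to within a factor $1+o(1)$, the average number of nodes that basic backtracking uses to find all solutions of a random instance of Model GB. They left open the cost of deciding satisfiability, where the search stops at the first solution. We estimate this cost to within $1+o(1)$ for every arity $k\ge3$, every domain size $d$ and every tightness $p<1/d^{k-1}$. The estimate holds at every fixed ratio $r$ of constraints to variables that stays away from a bounded threshold sequence $r_n^*$. Above $r_n^*$ the two costs are asymptotically equal. Below $r_n^*$, stopping early saves only a polynomial factor, which we determine together with its constant. For every $k\ge2$ the two costs have the same exponential rate, so the average cost of deciding has no peak at any fixed ratio.

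## 1. Introduction

An instance of a *constraint satisfaction problem* (CSP) has variables $u_1,\dots,u_n$, which we identify with $[n]=\{1,\dots,n\}$. Each variable takes a value in $\{0,\dots,d-1\}$. A *constraint* of arity $k$ is a set of $k$ variables together with a list of *forbidden* tuples of values for them. A *solution* is an assignment to all the variables that produces no forbidden tuple. An assignment $\sigma$ to $[i]$ is a *node on level $i$*. It is *consistent* if it violates no constraint whose variables all lie in $[i]$.

Basic backtracking visits nodes in lexicographic depth-first order. We study its decision version.

*Algorithm: Backtracking to the first solution*

*Input: A CSP instance*

*Output: The lexicographically first solution, or "unsatisfiable"*

1. *Visit the root. If this visit ends without halting, output "unsatisfiable".*
2. *To visit a node $\sigma$, first test whether it is consistent. If it is not, end the visit.*
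3. *If $\sigma$ is on level $n$, output $\sigma$ and halt.*
4. *Otherwise visit the $d$ children of $\sigma$ in increasing order.*

Let $D$ be the number of nodes visited. Without the halt in step 3 the algorithm lists all solutions, and we write $T$ for the number of nodes it then visits. The averages $D_{av}$ and $T_{av}$ refer to the following model of Xu and Li [19].

**Model GB**

Step 1. *Draw $t=rn$ sets of $k$ distinct variables, independently and uniformly.*

Step 2. *On each of them, independently, forbid a uniformly random set of $q=pd^k$ tuples.*

As in [19], the parameters $k,d\ge2$, $p$ and $r$ are fixed, $q$ and $t$ are integers, and $0<p<1/d^{k-1}$ throughout. The last condition says that $1\le q<d$. Hence each variable of a constraint has a *safe* value, which satisfies that constraint whatever the other values are. In particular, a constraint with an unassigned variable can always be satisfied, so our consistency test agrees with the one in [19]. Random $k$-SAT is the case $d=2$, $q=1$.

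The average size of the complete search tree was analyzed by Brown and Purdom [5] for random formulas and by Purdom [17] for random CSP. Xu and Li [19] found $T_{av}$ to within $1+o(1)$ and showed that it is exponential in $n$. They closed by asking for an analysis of the decision problem and of the peak in its average hardness. For search with unit propagation, Monasson [15] later computed average sizes of complete trees, and Cocco and Monasson [7] treated the satisfiable phase heuristically. Jia and Moore [12] proved that one small subgraph can cause exponential backtracking in random graph colouring. We know of no earlier estimate of $D_{av}$ to within $1+o(1)$. The difficulty is that whether a node is visited depends on the existence of a solution anywhere to its left.

Our main result, Theorem 3, gives such an estimate for $k\ge3$. Put
$$h=\lceil d/q\rceil\ge2,\qquad \gamma=h(k-1),\qquad r_0=\frac{(1-p)\ln d}{pk}.$$
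There is a bounded sequence $r_n^*$ with $\liminf r_n^*>r_0$ for which the following holds, with explicit constants $C(r)>0$ and any fixed $\varepsilon>0$.

| Range of $r$ | $D_{av}/T_{av}$ is asymptotic to |
|---|---|
| $r<r_0$ | $C(r)\,n^{-\gamma}$ |
| $r=r_0$ | $C(r)\,n^{1/2-\gamma}$ |
| $r_0<r\le r_n^*-\varepsilon$ | $C(r)\,n^{1-\gamma}$ |
| $r\ge r_n^*+\varepsilon$ | $1$ |

Section 2 studies Model GB conditioned on the consistency of one node and defines $r_n^*$. Section 3 expresses $D_{av}$ through probabilities in that model and estimates them. Section 4 contains the main results. The longer probabilistic arguments are in the Appendix.

## 2. Probabilistic analysis of the conditioned model

Let $\mathcal C$ be the set of all constraints of arity $k$ with $q$ forbidden tuples. A fixed node on level $i$ is consistent with a fraction
$$g(i)=1-p\binom ik\Big/\binom nk\ \ge\ \tfrac12$$
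of them. Let $\mathcal C_i$ be the set of constraints with which the all-zero node on level $i$ is consistent. Let $G(i,s)$ be the random instance in which each member of $\mathcal C_i$ has an independent Poisson number of copies, with mean $sn/|\mathcal C|$. It increases stochastically with $s$ and decreases with $i$. Different copies count as different constraints.

For a node $\sigma$ on level $i$, let $I_\sigma$ be an instance of Model GB conditioned on $\sigma$ being consistent. After renaming values, $I_\sigma$ is $G(i,r/g(i))$ conditioned on having exactly $t$ constraints. That event has probability $\Theta(n^{-1/2})$.

A set of constraints *refutes* a partial assignment $\tau$ if it has no solution extending $\tau$. A minimal such set is an *obstruction* for $\tau$. The next lemma is a form of Tarsi's lemma [2], which Kullmann [14] extended to larger domains.

**Lemma 1.** *Let $H$ be an obstruction for $\tau$, and let $Z$ be a nonempty set of variables of $H$ not assigned by $\tau$. Then at least $|Z|+h-1$ constraints of $H$ meet $Z$. In particular, $H$ has fewer than $|H|$ unassigned variables.*

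*Proof.* Call a constraint of $H$ together with one of its forbidden tuples a *nogood*. Let $\nu(Z)$ count the nogoods meeting $Z$. We claim that $\nu(Z)>(d-1)|Z|$ for all $Z$ as in the statement.

Otherwise take a minimal counterexample $Z$. We can allocate each nogood meeting $Z$ to one of its variables in $Z$, with at most $d-1$ nogoods per variable. Indeed, if this were impossible, Hall's theorem would give a nonempty $Z'\subseteq Z$ and more than $(d-1)|Z'|$ nogoods that meet $Z$ only in $Z'$. Then $Z'\ne Z$, and $Z\setminus Z'$ would be a smaller counterexample.

Give each variable of $Z$ a value avoiding its allocated nogoods. This satisfies every constraint meeting $Z$. By minimality of $H$, the other constraints have a solution extending $\tau$. Combining the two assignments gives a contradiction.

Thus $\nu(Z)\ge(d-1)|Z|+1\ge d+q(|Z|-1)$. Dividing by $q$ proves the lemma. ∎

**Theorem 1.** *Let $k\ge3$, and fix $0<\varepsilon<1$ and a positive integer $A$. There is a constant $R$ such that the following holds for large $n$. Suppose that*
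$$0\le j\le i\le n,\quad j\le(1-\varepsilon)n,\quad s\le1/\varepsilon,\quad \Pr\big(G(j,s+\varepsilon)\text{ is satisfiable}\big)\ge\varepsilon. \tag{1}$$
*Let $\tau$ be an assignment to $[L]$, where $0\le L\le\ln^2n$. Then, with probability at least $1-n^{-A}$, either $G(i,s)$ has a solution extending $\tau$, or it contains an obstruction for $\tau$ with fewer than $R$ constraints.*

The proof is in the Appendix. The closest earlier statement we know is due to Scott and Sorkin [18]. They showed that bounded subformulas account for the unsatisfiability of random $k$-SAT to every polynomial order, below the pure literal threshold. Our application needs a conditioned model, a prescribed prefix, and all densities up to the satisfiability threshold of that model.

Take $L=0$ in Theorem 1. By Lemma 1, an obstruction with $m<R$ constraints has $v<m$ variables. The expected number of such sets is $O(n^{v-(k-1)m})=O(1/n)$. Hence
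$$\text{under (1), }G(i,s)\text{ is satisfiable with probability }1-O(1/n). \tag{2}$$

We now identify the levels that matter. Following [19], put
$$f(x)=x\ln d+r\ln(1-px^k).$$
We have $f''<0$ on $(0,1]$, and $f$ has a unique maximum point $\zeta=\zeta(r)>0$ on $[0,1]$. Put
$$F(r)=f(\zeta),\qquad s(r)=\frac r{1-p\zeta^k}.$$
For $r\le r_0$ we have $\zeta=1$. For $r\ge r_0$ the equation $f'(\zeta)=0$ gives
$$r=\frac{\ln d}{pk}\big(\zeta^{1-k}-p\zeta\big),\qquad s(r)=\frac{\ln d}{pk}\,\zeta^{1-k}. \tag{3}$$
So $\zeta$ is strictly decreasing for $r\ge r_0$, the function $s$ is continuous and strictly increasing, and $r<s(r)\le r+(\ln d)/k$.

The instance $G_r=G(\lfloor\zeta(r)n\rfloor,s(r))$ therefore increases stochastically with the real parameter $r$. Define
$$r_n^*=\sup\{r>0:\ \Pr(G_r\text{ is satisfiable})\ge1/2\}.$$
For $r\le r_0$ the all-zero assignment solves $G_r$, so $r_n^*\ge r_0$.

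**Theorem 2.** *Let $k\ge3$. Then*
$$r_0<\liminf r_n^*\le\limsup r_n^*\le\Big(1+\frac1k\Big)\frac{\ln d}p .$$
*Moreover, if Model GB with $\lfloor s_1n\rfloor$ constraints is satisfiable with probability bounded away from zero, then $\liminf r_n^*\ge s_1-(\ln d)/k$.*

*Proof.* Let $s_1$ be as stated and let $s(r)<s_1$. For small $\varepsilon$, the instance $G(0,s(r)+\varepsilon)$ has at most $\lfloor s_1n\rfloor$ constraints with probability $1-o(1)$. So (1) holds with $j=0$ when $\varepsilon$ is small enough. By (2), $r\le r_n^*$ for large $n$. This proves the last assertion.

By Lemma 5 in the Appendix we may take $s_1>(\ln d)/(3p)\ge s(r_0)$. The continuity of $s$ then gives $\liminf r_n^*>r_0$.

Finally let $r=(1+1/k)(\ln d)/p$. Using only the constraints with a variable beyond $\zeta n$, we see that $G_r$ has on average at most $d^n\exp(-ps(r)(1-\zeta^k)n)$ solutions. By (3),
$$ps(r)(1-\zeta^k)>pr-(\ln d)/k=\ln d .$$
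So this average tends to zero, and $r_n^*\le r$ for large $n$. ∎

## 3. The average number of nodes before the first solution

We first recall the results of [19] that we use. Put $W_i=d^{i+1}g(i)^t$ and
$$\varphi(x)=d\exp\Big(rp\binom k2\frac{x^{k-1}-x^k}{1-px^k}\Big).$$
Equations (6), (17) and (22) of [19] state that, uniformly in $i$,
$$W_i=(1+O(1/n))\,\varphi(i/n)e^{nf(i/n)},\qquad T_{av}=1+\sum_{i=0}^{n-1}W_i\sim a_n(r)e^{nF(r)}. \tag{4}$$
The factor $a_n(r)$ is given in the second column below. The third column defines a further quantity $\mu_n(r)$.

| | $a_n(r)$ | $\mu_n(r)$ |
|---|---|---|
| $r<r_0$ | $d/(d^{1-r/r_0}-1)$ | $1/(1-d^{r/r_0-1})$ |
| $r=r_0$ | $\frac d2\sqrt{2\pi n/(-f''(1))}$ | $\sqrt{2n/(-\pi f''(1))}$ |
| $r>r_0$ | $\varphi(\zeta)\sqrt{2\pi n/(-f''(\zeta))}$ | $(1-\zeta)n$ |

Call a level $i<n$ *central* if $|i-\zeta n|\le n^{3/5}$. By (4) and the concavity of $f$, there is $c>0$ such that
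$$\sum_{i\text{ not central}}W_i=O\big(e^{-cn^{1/5}}T_{av}\big),\qquad \sum_{i\text{ central}}(n-i)W_i\sim\mu_n(r)T_{av}. \tag{5}$$
The second relation is immediate for $r>r_0$. For $r\le r_0$ put $l=n-i\ge1$. If $r=r_0$, Taylor's formula gives the half-Gaussian weights $e^{f''(1)l^2/2n}$. If $r<r_0$, it gives the geometric weights $e^{-f'(1)l}$, where $f'(1)=(1-r/r_0)\ln d$. In both cases the mean of $l$ is asymptotic to $\mu_n(r)$, and concavity supplies the domination needed to pass to the limit.

Call a consistent node $\sigma$ on level $i<n$ *exhausted* if no solution has its first $i$ values lexicographically at most $\sigma$. The algorithm visits all $d$ children of every exhausted node. Every other visited node, apart from the root, is a child of an ancestor of the first solution. Therefore
$$D_{av}=\sum_{i=0}^{n-1}W_iP_i+O(n), \tag{6}$$
where $P_i$ is the probability that $\sigma$ is exhausted in $I_\sigma$, for a uniformly random node $\sigma$ on level $i$.

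The estimate of $P_i$ involves one constant. Let $S_1,\dots,S_h$ be $(k-1)$-element sets of positive integers, and let $w$ be an extra variable. Place an independent random constraint on each set $S_l\cup\{w\}$. Let $(\tau_1,\tau_2,\dots)$ be the lexicographically first assignment to the positive integers that these $h$ constraints do not refute. Put
$$\theta(S_1,\dots,S_h)=\sum_{m\ge1}\tau_md^{-m},\qquad \kappa=\frac1{h!}\sum_{(S_1,\dots,S_h)}E\,\theta(S_1,\dots,S_h). \tag{7}$$

We check that $0<\kappa<\infty$. Fewer than $h$ constraints cannot exclude all $d$ values of $w$. Let $J=\max\bigcup_l S_l$. Give $u_J$ a safe value for one constraint containing it, and set the other variables to zero. This assignment is not refuted, so $\theta\le d^{1-J}$. At most $J^\gamma$ tuples have maximum $J$, so the series converges. Also, $hq\ge d$, so the all-zero assignment is refuted with positive probability. Hence $\kappa>0$.

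**Lemma 2.** *Let $k\ge3$ and fix $r$ and $\varepsilon$. Uniformly over all levels $\varepsilon n\le i<n$ for which (1) holds with $s=r/g(i)$ and some $j$,*
$$P_i=(1+o(1))\,\kappa\,\Big(\frac{k!\,r}{g(i)}\Big)^h(n-i)\,n^{-\gamma}.$$

*Proof.* Put $A=\gamma+1$ and $L=\lceil A\log_dn\rceil$. A *prefix* is an assignment to $[L]$, and $\sigma'$ denotes the prefix of $\sigma$. We write $\tilde O$ to hide powers of $\ln n$. Call a quantity *negligible* if it is $\tilde O((n-i)n^{-A})$.

There are polynomially many prefixes, and conditioning on $t$ constraints costs a factor $O(\sqrt n)$. So Theorem 1, used with a larger exponent, gives a constant $R$ with the following property. Except with negligible probability, every prefix refuted by $I_\sigma$ has an obstruction with fewer than $R$ constraints. Let $\mathcal U$ be the union of all these small obstructions, over all prefixes.

Adapting [18], define the *excess* of a set $H$ of constraints as
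$$\mathrm{ex}(H)=(k-1)|H|-v(H),$$
where $v(H)$ counts its variables outside $[L]$. Each constraint of $I_\sigma$ takes any given value with probability at most $2/|\mathcal C|$. So the expected number of sets of bounded size with excess at least $c$ is $\tilde O(n^{-c})$. If the set must contain a variable beyond $i$, the expected number is
$$\tilde O\big((n-i)n^{-c-1}\big). \tag{8}$$

If $H$ is an obstruction for a prefix and $H\not\subseteq H'$, then
$$\mathrm{ex}(H\cup H')\ge\mathrm{ex}(H')+1. \tag{9}$$
Indeed, if $H$ brings $z\ge0$ new variables outside $[L]$, then by Lemma 1 it brings at least $z+1$ new constraints.

If $|\mathcal U|>AR$, then by (9) some union of $A$ small obstructions has excess at least $A$. This has negligible probability. We may therefore assume that $|\mathcal U|\le AR$ and that $\mathcal U$ refutes the same prefixes as $I_\sigma$.

The first unrefuted prefix, if there is one, is then zero outside the variables of $\mathcal U$. The probability that $\sigma'$ has at most $kAR$ nonzero values is at most $(dL)^{kAR}d^{-L}$, which is negligible. Apart from negligible events, then, $\sigma$ is exhausted exactly when $\mathcal U$ refutes every prefix $\tau\le\sigma'$.

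Suppose this happens, and let $H\subseteq\mathcal U$ be a small obstruction for $\sigma'$. Since $\sigma$ is consistent, $H$ has a variable beyond $i$. Lemma 1 gives $|H|\ge v(H)+h-1$, and so
$$\mathrm{ex}(H)\ge\gamma-1+(k-2)(v(H)-1).$$
By (8) and (9), the event that $\mathrm{ex}(H)\ge\gamma$ or $\mathcal U\ne H$ has negligible probability. In the remaining case, since $k\ge3$, we have $v(H)=1$ and $|H|=h$. Then $\mathcal U=H$ is a *star*: a set of $h$ constraints, each containing one common variable $w>i$ and $k-1$ variables of $[L]$.

Let $N$ count the stars that refute every prefix $\tau\le\sigma'$. If $N\ge1$ then $\sigma$ is exhausted. So $P_i-\Pr(N\ge1)$ is negligible. Every star counted by $N$ is an obstruction, so $E\,N(N-1)$ is negligible by (8) and (9). Hence $P_i-E\,N$ is negligible.

Constraints containing a variable beyond $i$ are allowed whatever $\sigma$ is. A given star refutes every $\tau\le\sigma'$ for exactly a fraction $\theta$ of the prefixes $\sigma'$. Therefore
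$$E\,N=(n-i)\binom th\Big(g(i)\binom nk\Big)^{-h}\sum_{S_1,\dots,S_h\subseteq[L]}E\,\theta(S_1,\dots,S_h).$$
The sum tends to $h!\,\kappa$, and the lemma follows. ∎

## 4. Main results

**Theorem 3.** *Let $k\ge3$, $d\ge2$ and $0<p<1/d^{k-1}$. Fix $r>0$ and $\varepsilon>0$.*

*(a) As $n\to\infty$ through values with $r\le r_n^*-\varepsilon$,*
$$D_{av}=(1+o(1))\;\kappa\,\big(k!\,s(r)\big)^h\,\mu_n(r)\,n^{-\gamma}\;a_n(r)\,e^{nF(r)}.$$

*(b) As $n\to\infty$ through values with $r\ge r_n^*+\varepsilon$,*
$$D_{av}=(1+o(1))\,a_n(r)\,e^{nF(r)}.$$

*Proof.* We have $F(r)>0$, because $f(0)=0$ and $f'(0)>0$. So the term $O(n)$ in (6) can be ignored. By (5), so can the levels that are not central. On central levels, $r/g(i)\to s(r)$ uniformly.

**Case (a).** By Theorem 2 there is a fixed $r_1>\max(r,r_0)$ with $r_1<r_n^*$ for all large $n$ under consideration. Then $G_{r_1}$ is satisfiable with probability at least $1/2$. Also $\zeta(r_1)<\zeta(r)\le1$ and $s(r_1)>s(r)$.

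Hence (1) holds on every central level, with $j=\lfloor\zeta(r_1)n\rfloor$, $s=r/g(i)$ and a sufficiently small constant in place of $\varepsilon$. Lemma 2 and (6) give
$$D_{av}\sim\kappa\,(k!\,s(r))^h\,n^{-\gamma}\sum_{i\text{ central}}(n-i)W_i .$$
Now apply (5) and (4).

**Case (b).** In an unsatisfiable instance every consistent node is exhausted. So it suffices to show that $I_\sigma$ is satisfiable with probability $o(1)$, uniformly on central levels. Suppose instead that this probability is at least $\delta>0$ along a sequence of values of $n$ and central levels $i$.

Put $r_1=r-\varepsilon/2$. Then $r_1>r_n^*\ge r_0$, so $\zeta(r)<\zeta(r_1)<1$. Fix $s_2$ with $s(r_1)<s_2<s(r)$. With probability $1-o(1)$ the instance $G(i,s_2)$ has at most $t$ constraints. It is therefore satisfiable with probability at least $\delta-o(1)$.

Apply (2), with $i$ in the role of $j$, with $\lfloor\zeta(r_1)n\rfloor$ in the role of $i$, and with $s=s(r_1)$. It shows that $G_{r_1}$ is satisfiable with probability $1-o(1)$ along the sequence. This contradicts $r_1>r_n^*$. ∎

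By Theorem 2, part (a) applies for all large $n$ whenever $r\le r_0$, and also on an interval beyond $r_0$. Its proof shows where the average comes from. With polynomially small probability, $h$ constraints tie a late variable to the first few variables and leave it without a value. The algorithm then searches an exponentially large subtree before it revises its first choices.

The constant is easy to evaluate when $q=1$. Then $h=d$. The all-zero assignment is refuted with probability $d!\,d^{-kd}$, and in that case $\theta=d^{-J}$. Summation by parts in (7) gives
$$\kappa=\Big(1-\frac1d\Big)d^{-kd}\sum_{J\ge1}\binom J{k-1}^dd^{-J}.$$
For random 3-SAT this is $13/64$. Thus, for $\frac73\ln2<r\le r_n^*-\varepsilon$,
$$\frac{D_{av}}{T_{av}}\sim\frac{52\,(\ln2)^2\,(1-\zeta)}{\zeta^4\,n^3}.$$

The exponential rate alone has an elementary proof, which also covers $k=2$ and ratios near $r_n^*$.

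**Theorem 4.** *Let $k,d\ge2$ and $0<p<1/d^{k-1}$. For every fixed $r>0$ we have $D_{av}=e^{nF(r)+O(\ln n)}$. For fixed $r_1<r_2$, the quotient $D_{av}(r_2)/D_{av}(r_1)$ tends to zero exponentially fast.*

*Proof.* Fix $m=\lceil d^k/q\rceil$ constraints on the last $k$ variables that together forbid every tuple. With probability $|\mathcal C|^{-m}=\Theta(n^{-km})$ they are the first $m$ constraints drawn. On this event the instance is unsatisfiable, so $D=T$.

These constraints do not affect consistency on any level below $n$. The conditional mean of $T$ is therefore $1+\sum_{i<n}d^{i+1}g(i)^{t-m}\ge T_{av}$. Thus
$$|\mathcal C|^{-m}T_{av}\le D_{av}\le T_{av},$$
and (4) gives the first assertion. The second follows because $F$ is strictly decreasing [19, proof of Theorem 3]. ∎

For this algorithm, then, the average hardness of deciding satisfiability has no peak at any fixed ratio.

## 5. Conclusions and future work

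We extended the $1+o(1)$ estimate of Xu and Li from listing all solutions to deciding satisfiability, for $k\ge3$ and all fixed ratios away from $r_n^*$. The quotient $D_{av}/T_{av}$ changes order at two places. At $r_0$ the bulk of the search tree leaves the last level. At $r_n^*$ the conditioned model becomes unsatisfiable.

Some questions remain open. We have not shown that $r_n^*$ converges. For $k=2$, and for ratios within $o(1)$ of $r_n^*$, we have determined $D_{av}$ only up to a polynomial factor. All our results concern the mean of $D$, and its typical value needs a separate analysis.

## Appendix

We first prove Theorem 1. We measure a set of assignments by how long it survives further random constraints, and we compare one shorter constraint with many ordinary ones. Comparisons of this kind go back to the sharp threshold proofs in [9, 11]. Quantitative versions, and the survival time, appear in the recent work on the satisfiability conjecture [6, 16]; see [10].

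Fix $\varepsilon$ and $j\le(1-\varepsilon)n$, and take $n$ large. Put
$$\eta=\frac1{20d},\qquad\beta=n^{4\eta-1},\qquad\lambda=n^\eta .$$
Write $\Sigma$ for the set of all assignments, $\langle\tau\rangle$ for those extending $\tau$, and $\mathrm{Sol}(G)$ for the solutions of $G$. Let $\mathcal S$ be the set of *short* constraints, meaning those of arity $k-1$ with $q$ forbidden tuples.

Let *tests* arrive in time, each member of $\mathcal C_j$ as an independent Poisson process of rate $1/|\mathcal C|$. For $\Omega\subseteq\Sigma$, let $\Lambda(\Omega)$ be the first time at which no member of $\Omega$ satisfies all the tests so far. Define
$$\Phi(\Omega)=E\exp\big(\beta\min(\Lambda(\Omega),n)\big).$$

**Lemma 3.**

*(a) $\Phi$ is increasing, $\Phi(\emptyset)=1$, and $\Phi(\Omega\cup\Omega')\le\Phi(\Omega)+\Phi(\Omega')$.*

*(b) For $e$ uniform in $\mathcal C_j$, $\ E\,\Phi(\Omega\cap\mathrm{Sol}(e))\ge(1-2\beta)\Phi(\Omega)$.*

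*(c) For $e$ uniform in $\mathcal S$, $\ E\,\Phi(\Omega\cap\mathrm{Sol}(e))\ge(1-2n^{-4\eta})\Phi(\Omega)$.*

*(d) If membership in $\Omega$ does not depend on the variables in $S$, and $\xi$ is an assignment to $S$, then $\Phi(\Omega\cap\langle\xi\rangle)\ge e^{-k|S|}\Phi(\Omega)$.*

*Proof.* Part (a) follows from $\Lambda(\emptyset)=0$ and $\Lambda(\Omega\cup\Omega')=\max(\Lambda(\Omega),\Lambda(\Omega'))$.

For (b), the first test is uniform in $\mathcal C_j$ and arrives after an independent exponential time of rate $g(j)\ge1/2$. Restarting at that time gives
$$\Phi(\Omega)\le\frac{g(j)}{g(j)-\beta}\,E\,\Phi(\Omega\cap\mathrm{Sol}(e)).$$

For (c), put $M=n^{1-8\eta}$. We claim that every nonempty $\Omega'$ satisfies
$$\Pr\big(\Omega'\cap\mathrm{Sol}(e)\ne\emptyset\big)\ge\Pr\big(\Lambda(\Omega')>M\big)-n^{-4\eta}. \tag{10}$$
Call a short constraint *fatal* if all members of $\Omega'$ violate it. We may assume that at least a fraction $n^{-4\eta}$ of $\mathcal S$ is fatal, since otherwise (10) is trivial. By averaging, there is a set $W$ of $\lfloor\varepsilon n/(2k)\rfloor$ variables beyond $j$ that is avoided by at least half of the fatal constraints.

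Take $w\in W$, a value $a$, and a fatal constraint avoiding $W$. Appending $w=a$ to each of its forbidden tuples gives a member of $\mathcal C_j$. This member eliminates every element of $\Omega'$ with $w=a$. Distinct choices give distinct members of $\mathcal C_j$.

For each pair $(w,a)$, such a test therefore arrives by time $M$ with probability at least $cn^{-12\eta}$, for a constant $c>0$, independently over the pairs. If this happens for all $d$ values of one variable $w$, then $\Lambda(\Omega')\le M$. So
$$\Pr(\Lambda(\Omega')>M)\le(1-c^dn^{-3/5})^{|W|}\le n^{-4\eta},$$
which proves (10).

Apply (10) to the members of $\Omega$ that survive until time $y$. This gives
$$\Pr\big(\Lambda(\Omega\cap\mathrm{Sol}(e))>y\big)\ge\Pr\big(\Lambda(\Omega)>y+M\big)-n^{-4\eta}\Pr\big(\Lambda(\Omega)>y\big).$$
Multiply by $\beta e^{\beta y}$, integrate over $[0,n]$ and add $1$. We obtain
$$E\,\Phi(\Omega\cap\mathrm{Sol}(e))\ge(e^{-\beta M}-n^{-4\eta})\,\Phi(\Omega).$$
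Since $\beta M=n^{-4\eta}$, part (c) follows.

For (d), let $\Lambda'\ge\Lambda(\Omega)$ be the survival time of $\Omega$ when tests meeting $S$ are ignored. The corresponding time for $\Omega\cap\langle\xi\rangle$ is also $\Lambda'$. Independently of $\Lambda'$, with probability at least $e^{-k|S|}$, no test meets $S$ by time $n$. On that event $\min(\Lambda(\Omega\cap\langle\xi\rangle),n)=\min(\Lambda',n)$. ∎

We now allow constraints to be deleted, at a price of $\lambda$ each. For an instance $G$, put
$$X(G,\Omega)=\max_{B\subseteq G}\Big\{\ln\Phi\big(\Omega\cap\mathrm{Sol}(G\setminus B)\big)-\lambda|B|\Big\}. \tag{11}$$
This quantity is nonnegative and increasing in $\Omega$. Adding a constraint to $G$ lowers it by an amount in $[0,\lambda]$. By keeping a maximizing $B$ fixed, we see that parts (b) and (c) of Lemma 3 hold for $e^{X(G,\cdot)}$ in place of $\Phi$. So does part (d), provided $G$ avoids $S$.

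The next lemma is proved by passing to a core with a spread remainder, a device taken from work on sunflowers [3].

**Lemma 4.** *Fix $A$, an instance $G$, and a set $V_0$ of $O(1)$ variables. Put $N=n^{\eta/2}$. Let $Y\subseteq\mathcal S$ be a random set with $|Y|\le N$ and $\Pr(Z\subseteq Y)\le(N/|\mathcal S|)^{|Z|}$ for all $Z\subseteq\mathcal S$. For $n$ large, uniformly in $G$, the following holds with probability at least $1-n^{-A}$. There is $J\subseteq Y$ with $|J|\le2A/\eta$ such that*
$$X\big(G,\langle\pi\rangle\cap\mathrm{Sol}(Y\setminus J)\big)\ge X(G,\langle\pi\rangle)-1 \tag{12}$$
*for every assignment $\pi$ to the set $V$ formed by $V_0$ and the variables of $J$.*

*Proof.* Suppose that the failure event $\mathcal B$ has probability greater than $n^{-A}$. Put $\alpha=n^\eta/|\mathcal S|$, and choose a set $J$ maximizing $\alpha^{-|J|}\Pr(\mathcal B,\,J\subseteq Y)$. The maximum exceeds $n^{-A}$ and is at most $n^{-\eta|J|/2}$. So $|J|\le2A/\eta$.

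There is an assignment $\pi$ for which (12) fails on at least a fraction $d^{-|V|}$ of the event $\{\mathcal B,\,J\subseteq Y\}$. Let $\nu$ be the law of $Y\setminus J$ conditioned on that part of the event. By the choice of $J$,
$$\nu\{y:Z\subseteq y\}\le d^{|V|}\alpha^{|Z|}\quad\text{for all }Z.$$

Let $W$ contain each short constraint independently with probability $\rho=N\alpha$, and put
$$U=\sum_y\nu(y)\,\rho^{-|y|}\,\mathbf 1[y\subseteq W].$$
Then $E\,U=1$ and
$$E\,U^2=\sum_{y,y'}\nu(y)\nu(y')\rho^{-|y\cap y'|}\le d^{|V|}\max_y\sum_{Z\subseteq y}(\alpha/\rho)^{|Z|}\le3d^{|V|}.$$
So with probability at least $d^{-|V|}/3$ the set $W$ contains a member of the support of $\nu$. In that case
$$X\big(G,\langle\pi\rangle\cap\mathrm{Sol}(W)\big)<X(G,\langle\pi\rangle)-1. \tag{13}$$

On the other hand, $W$ is the set of values of a Poisson number of independent uniform short constraints. The mean of this number is $-|\mathcal S|\ln(1-\rho)\le2n^{3\eta/2}$. By repeated use of Lemma 3(c), imposing $W$ multiplies $e^X$ by a factor of mean $1-o(1)$. This factor is at most $1$, so (13) has probability $o(1)$. Since $|V|$ is bounded, we have a contradiction. ∎

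**Proof of Theorem 1.** Write $G=G(i,s)$, and put
$$A'=A+k+1,\qquad K=4kA'/\eta,\qquad R=2(K+A'),\qquad\ell=(\ln n)^{R+4}.$$
Steps 1 to 3 establish properties that hold together with probability $1-O(n^{-A-1})$. Step 4 deduces the theorem from them.

*Step 1: all degrees are at most $\ln n$, and $X(G,\langle\tau\rangle)>0$.*

The degrees are Poisson with bounded mean, so the first claim fails with probability $n^{-\omega(1)}$.

Let $G'$ consist of $\lfloor(s+\varepsilon/4)g(j)n\rfloor$ independent uniform members $e_1,e_2,\dots$ of $\mathcal C_j$. We can couple the instances so that $G\subseteq G'\subseteq G(j,s+\varepsilon/2)$, except with exponentially small probability.

Adding the tests up to time $\varepsilon n/2$ turns $G(j,s+\varepsilon/2)$ into $G(j,s+\varepsilon)$. By (1), with probability at least $\varepsilon/2$, the solution set of $G(j,s+\varepsilon/2)$ has conditional probability at least $\varepsilon/2$ of surviving these tests. In that case its value of $\ln\Phi$ is at least $\beta\varepsilon n/2+\ln(\varepsilon/2)$. Since $X\ge0$, it follows that $E\,X(G',\Sigma)\ge cn^{4\eta}$ for a constant $c>0$.

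Let $\Delta_l=X(G'\setminus\{e_l\},\Sigma)-X(G',\Sigma)\in[0,\lambda]$. Given the other constraints, Lemma 3(b) yields $E(1-e^{-\Delta_l})\le2\beta$. Since $y\le2\lambda(1-e^{-y})$ on $[0,\lambda]$, the conditional mean of $\Delta_l$ is at most $4\lambda\beta$.

The $l$th increment of the Doob martingale of $X(G',\Sigma)$ is
$$E[\Delta_l\mid e_1,\dots,e_{l-1}]-E[\Delta_l\mid e_1,\dots,e_l].$$
It has absolute value at most $\lambda$ and conditional variance at most $4\lambda^2\beta$. The conditional variances thus sum to at most $v=O(n^{6\eta})$. Freedman's inequality [8] bounds the probability of a downward deviation $y$ by $\exp(-y^2/(2v+2\lambda y))$. Hence
$$X(G,\Sigma)\ge X(G',\Sigma)\ge cn^{4\eta}/2$$
with probability $1-n^{-\omega(1)}$. Deleting the constraints that meet $[L]$ and using Lemma 3(d), we get
$$X(G,\langle\tau\rangle)\ge X(G,\Sigma)-\lambda L\ln n-kL>0 .$$

*Step 2: for $R\le m\le\ell$, every set of $m$ constraints has more than $m+K$ variables outside $[L]$.*

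Since $k\ge3$, a union bound over the sets of variables shows that this fails with probability at most
$$\sum_{m=R}^{\lfloor\ell\rfloor}n^{m+K}\big(O(\ell^kn^{1-k})\big)^m\le\sum_{m\ge R}n^{K-m/2}=O(n^{-A'}).$$

*Step 3: the boundary of every ball satisfies (12).*

Fix a set $U$ of $k$ variables. Let $S$ be the set of variables within distance $R$ of $U\cup[L]$ in the constraint hypergraph. Under the degree bound, both $|S|$ and the number of constraints meeting $S$ are at most $\ell$. In the exposure below we discard outcomes that exceed these bounds.

First reveal, by breadth-first search, the constraints meeting the ball of radius $R-1$. They determine $S$ and lie inside it. All other multiplicities keep their independent Poisson laws.

Next reveal the remaining constraints with at least two variables in $S$. Their number is Poisson with mean $O(\ell^2/n)$, so it is at most $2A'$ except with probability $n^{-A'}$. Let $V_0$ be the set of their variables outside $S$.

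Finally reveal the instance $G_{out}$ of constraints avoiding $S$, and the number of constraints still hidden. The hidden constraints are independent and identically distributed, and each has exactly one variable in $S$.

For a hidden constraint $e$, delete that variable from its forbidden tuples, and pad the resulting list to $q$ tuples by a fixed rule. This gives a short constraint $\hat e$ that avoids $S$ and implies $e$. Every set of $k$ variables has at least half of its possible constraints in $\mathcal C_i$. So $\hat e$ takes any given value with probability $O(1/|\mathcal S|)$.

Lemma 4, with exponent $A'$, therefore applies to $G_{out}$, $V_0$ and the set $Y$ of all the $\hat e$. Except with probability $O(n^{-A'})$, we obtain sets $J$ and $V$ for which $G_{out}$ satisfies (12). Here $|V|\le K$ and $V\cap S=\emptyset$. A union bound gives this for all $U$ at once.

*Step 4: conclusion.*

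Suppose that $G$ refutes $\tau$ but has no obstruction for $\tau$ with fewer than $R$ constraints. Let $B$ attain the maximum in (11) for $X(G,\langle\tau\rangle)$. By Step 1 the set $\langle\tau\rangle\cap\mathrm{Sol}(G\setminus B)$ is nonempty, and so $B\ne\emptyset$. Choose $e\in B$ and apply Step 3 with $U$ equal to its set of variables. Let $b\ge1$ be the number of members of $B$ that meet $S$.

Split $\langle\tau\rangle\cap\mathrm{Sol}(G\setminus B)$ according to the values on $V$. By Lemma 3(a), some nonempty part retains a fraction $d^{-K}$ of $\Phi$. Let $\pi$ be the corresponding assignment to $V$. Then
$$X(G,\langle\tau\rangle)\le X(G_{out},\langle\pi\rangle)+K\ln d-\lambda b. \tag{14}$$

Let $G_0$ consist of the constraints meeting $S$, except for the hidden constraints whose short versions lie in $Y\setminus J$. All variables of $G_0$ lie in $S\cup V$. By the choice of $\pi$, the set $G_0\setminus B$ does not refute $\tau\cup\pi$.

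We claim that $(G_0\setminus B)\cup\{e\}$ does not refute $\tau\cup\pi$ either. Otherwise it contains an obstruction $H$ for $\tau\cup\pi$. This obstruction contains $e$, and it is connected by minimality. By Lemma 1 it has at most $|H|+K$ variables outside $[L]$. Since $|H|\le\ell$, Step 2 gives $|H|<R$. Thus $H$ lies inside $S$ and avoids $V$. It is then an obstruction for $\tau$, contrary to our assumption.

So there is an assignment $\xi$ to $S$, extending $\tau$, such that $\xi\cup\pi$ satisfies $(G_0\setminus B)\cup\{e\}$. Put $\Omega=\langle\pi\rangle\cap\mathrm{Sol}(Y\setminus J)$, which does not depend on the variables in $S$. Every member of $\Omega\cap\langle\xi\rangle$ satisfies all constraints meeting $S$, apart from a fixed set of at most $b-1$. By Lemma 3(d) and (12),
$$X(G,\langle\tau\rangle)\ge X(G_{out},\Omega\cap\langle\xi\rangle)-\lambda(b-1)\ge X(G_{out},\langle\pi\rangle)-1-k\ell-\lambda(b-1).$$
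Together with (14), this gives $n^\eta=\lambda\le K\ln d+1+k\ell$, which is false for large $n$. ∎

The last lemma uses the weighted second moment method of Achlioptas and Peres [1], here with weights that may be negative.

**Lemma 5.** *Let $k\ge3$. There is $s_1>(\ln d)/(3p)$ such that Model GB with $\lfloor s_1n\rfloor$ constraints is satisfiable with probability bounded away from zero.*

*Proof.* Equip functions of $k$-tuples with the inner product of the uniform distribution. The projection onto sums of functions of one coordinate has kernel
$$M(a,b)=1-k+d\cdot\#\{l:a_l=b_l\}.$$
The complementary projection has kernel $\Gamma(a,b)=d^k\mathbf 1[a=b]-M(a,b)$.

Let $Q$ be a set of $q$ forbidden tuples. On $Q\times Q$, the absolute row sums of $M$ are at most
$$1+k(d-1)+(q-1)(k-1)(d-1)\le d+(k-1)(d-1)^2\le d^k/2 .$$
The last inequality is direct for $k=3$ and follows for larger $k$ by induction. So all eigenvalues of the restriction $\Gamma_Q$ of $\Gamma$ to $Q\times Q$ are at least $d^k/2$.

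Put $z=\Gamma_Q^{-1}\mathbf 1$ and $\psi_Q=1-\sum_{a\in Q}z_a\Gamma(a,\cdot)$. Then $\psi_Q$ vanishes on $Q$, the function $\psi_Q-1$ is orthogonal to all functions of one coordinate, and
$$\|\psi_Q-1\|^2=\mathbf 1^{\mathsf T}\Gamma_Q^{-1}\mathbf 1\le2p .$$

Now let $Q$ be uniformly random. The construction commutes with permuting the values of each coordinate, so $E\,\psi_Q(a)=1$ for all $a$. For $P\subseteq[k]$, consider the span of the products of mean-zero functions of the individual coordinates in $P$. These spaces are pairwise inequivalent, absolutely irreducible representations of the group of such permutations. Schur's lemma gives
$$E\,\psi_Q(a)\psi_Q(b)=1+\sum_{|P|\ge2}c_P\prod_{l\in P}\chi(a_l,b_l),\qquad c_P\ge0,\quad\sum_Pc_P\le2p,$$
where $\chi(x,y)=(d\,\mathbf 1[x=y]-1)/(d-1)$.

Let $Z$ be the sum, over all assignments, of the product of the weights $\psi_Q$ of the constraints. Then $E\,Z=d^n$, and $Z\ne0$ implies satisfiability. For independent uniform assignments $\omega,\omega'$, put $\rho=\frac1n\sum_u\chi(\omega_u,\omega'_u)$. Averaging the last display over the variables of a constraint gives a number of absolute value at most $1+2p\rho^2+O(1/n)$. So
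$$\frac{E\,Z^2}{(E\,Z)^2}\le O(1)\,E\exp(2ps_1n\rho^2).$$

The Kearns–Saul inequality [13, 4] states that a Bernoulli variable $B$ of mean $a$ satisfies, for all real $y$,
$$E\,e^{y(B-a)}\le\exp\frac{(1-2a)y^2}{4\ln((1-a)/a)},$$
with exponent $y^2/8$ when $a=1/2$. Taking $a=1/d$ gives $E\,e^{y\chi}\le e^{y^2/(4b_d)}$, where
$$b_2=\frac12,\qquad b_d=\frac{(d-1)^2\ln(d-1)}{d(d-2)}\quad(d\ge3).$$
Write $e^{x^2/2}$ as the mean of $e^{x\xi}$ for a standard normal variable $\xi$. The bound on $\chi$ then yields
$$E\exp(2ps_1n\rho^2)\le(1-2ps_1/b_d)^{-1/2}\qquad\text{whenever }2ps_1<b_d .$$
For such $s_1$, the probability $\Pr(Z\ne0)\ge(E\,Z)^2/E\,Z^2$ is bounded away from zero.

It remains to check that $b_d>\frac23\ln d$. This is direct for $d=2$ and $d=3$. For $d\ge4$ it follows from $b_d>\ln(d-1)$ and $(d-1)^3>d^2$. ∎
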